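# Minimax-Optimal Learning of Multivariate Functional Directed Acyclic Graphs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MultiFun-DAG model of Lan et al. (2024), each of $P$ nodes carries $L$ noisy curves, observed at $T$ points and expanded in an unknown basis of size $K$. Their main theorem gives a local error bound of order nearly $N^{-1/4}$ from $N$ samples, assuming that an EM map contracts. We construct a polynomial-time estimator that needs no initial guess and no contraction assumption. For in-degree $d$, under explicit conditions on the sample size and the ordering gap, its squared error is of order
$$\frac{Pd\,(K^2+L^2+\log P)}{N}+\frac{PKT}{NL}.$$
We prove a matching minimax lower bound. When $K\asymp L\asymp T$, $\log P\le K$ and $d$ is bounded, we also determine the sample size for exact graph recovery up to constants. For edges of constant strength per coordinate, a constant number of samples suffices, however large the nodes are.

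## 1 Introduction

A directed acyclic graph (DAG) records which components of a system act directly on which others. In traffic networks and physiological recordings, a component is often a collection of curves. The multivariate functional DAG (MultiFun-DAG) of Lan et al. (2024) describes such systems through latent basis coefficients, linked along each edge by a Kronecker product.

Their main result (Theorem 3 and Corollary 1 there) concerns $S$ steps of a regularized Expectation-Maximization (EM) algorithm. For the Euclidean parameter distance $D$ and any $\nu\in(0,1/2)$, it states that
$$D(\Theta^{(S)},\Theta^*)\le \kappa^S D(\Theta^{(0)},\Theta^*)+O\big((N/S)^{-1/4+\nu/2}\big).\tag{1}$$
This guarantee has three limitations. (1) **Locality**: the start must be near the truth, and contraction is assumed. (2) **Computation**: each M-step must solve a nonconvex problem over all DAGs exactly. (3) **Rate**: the bound is slower than $N^{-1/2}$, and its failure probability contains a factor $P!$.

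We ask whether the model can be learned globally in polynomial time, what the best possible error is, and how few samples reveal the graph. Our contributions are as follows.

- We give an estimator built from singular value decompositions. Its iteration contracts from every admissible start, with an explicit factor. It attains the rate $N^{-1/2}$ with explicit dependence on all dimensions, and it needs only equal *average* innovation variances (Theorem 1).
- We show that the dependence on $N,P,d,K,L,T$ is minimax optimal (Theorem 2).
- We prove a lower bound for exact graph recovery, which the estimator matches for balanced nodes (Theorem 3 and Corollary 1).

The estimator is different from EM, and we make no claim about the EM iterates.

## 2 Related Work

### 2.1 DAG structural learning methods

**Ordering methods.** Equal error variances identify a scalar Gaussian DAG (Peters and Bühlmann, 2014). The order can be read from conditional variances (Ghoshal and Honorio, 2018; Chen et al., 2019), also one layer at a time (Gao et al., 2020). Gao et al. (2022) and Daskalakis et al. (2025) give upper and lower sample-size bounds. Shin et al. (2026) reach order $d\log P$ in polynomial time, using the fact that fitting errors can only increase the expected score on held-out data.

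We borrow layering and hold-out scoring, and claim no gain for scalar nodes. In MultiFun-DAG, however, one latent coordinate can have $dKL$ scalar parents. The scalar guarantees would therefore ask for at least order $dKL$ samples, even if the latent coordinates were observed.

**Structured regression.** Van Loan and Pitsianis (1993) rearrange Kronecker products into rank-one matrices. Tsiligkaridis and Hero (2013) and Puchkin and Rakhuba (2024) combine this with a nuclear-norm penalty for covariance estimation. Chen and Tang (2024) study Kronecker regression with observed predictors. We also use the covariance correction of Loh and Wainwright (2012), and stages of growing length as in stochastic sparse recovery (Agarwal et al., 2012; Ilandarideva et al., 2022). Our moment argument in Lemma 2 is in the style of Haagerup and Thorbjørnsen (1999) and Pisier (2014).

### 2.2 Functional graphical models

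Directed functional models have been identified through nonlinearity (Lee and Li, 2022), non-Gaussianity (Zhou et al., 2023), and norms of conditional covariance operators (Li and Tan, 2026). Our population ordering criterion is a normalized trace version of the last idea. Li and Tan prove asymptotic consistency for fully observed curves. For MultiFun-DAG, with its unknown bases and measurement noise, we know of no guarantee stronger than (1) and of no lower bound.

The basis term in our rate is the usual one for principal subspaces (Cai et al., 2013). Estimated bases also shrink the latent scores, which biases the edge weights. We remove this bias with a matrix version of the three-sample correction that Koltchinskii et al. (2020) use for one eigenvector.

## 3 Model and Proposed Estimator

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

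### 3.1 Multi-functional DAG

Consider a DAG on $P$ nodes with edge set $\mathcal E$ and parent sets $\mathcal A_j$, and let $d_j=|\mathcal A_j|$. Node $j$ has curves $Y_{j1},\dots,Y_{jL_j}\in\mathbb R^T$, generated by
$$Y_{jl}=B_jx_{jl}+\varepsilon_{jl},\qquad x_j=\sum_{i\in\mathcal A_j}C_{ij}^\top x_i+\xi_j,\qquad C_{ij}=C^L_{ij}\otimes C^K_{ij}.\tag{2}$$
Here $B_j\in\mathbb R^{T\times K_j}$ has orthonormal columns. The vector $x_j$ stacks the $x_{jl}$ and has length $m_j=K_jL_j$. The factors of $C_{ij}$ have sizes $L_i\times L_j$ and $K_i\times K_j$, and $C_{ij}\ne0$ exactly when $(i,j)\in\mathcal E$. The noises $\varepsilon_{jl}\sim\mathcal N(0,r_{jl}^2I_T)$ and $\xi_j\sim\mathcal N(0,\Omega_j)$ are independent.

We observe $N$ independent copies of all the curves. Let $C=(C_{ij})$, let $C_j$ be its $j$th block column, and let $\Sigma=\operatorname{Cov}(x)$. Put $K=\max K_j$, $L=\max L_j$, $\overline m=\max m_j$ and $\underline m=\min m_j$.

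### 3.2 Non-identifiability and equivalence class

Lan et al. assume $\Omega_j=\omega_0^2I$. We allow correlated innovations with unequal variances.

**Condition 1.** There is $\omega_0^2$ such that $\operatorname{tr}\Omega_j=m_j\omega_0^2$ for all $j$.

The target is $\Theta=(C,B,\mathbf r,\omega_0^2)$, where $\mathbf r=(r_{jl}^2)$. The distance in (1) is given by
$$D^2(\hat\Theta,\Theta)=\|\hat C-C\|_F^2+\|\hat B-B\|_F^2+\|\hat{\mathbf r}-\mathbf r\|_2^2+(\hat\omega_0^2-\omega_0^2)^2.$$
For orthogonal matrices $Q_j$, let $\Theta^Q$ replace $B_j$ by $B_jQ_j$ and $C_{ij}$ by $(I\otimes Q_i^\top)C_{ij}(I\otimes Q_j)$, with $x_j$ and $\Omega_j$ rotated accordingly. All $\Theta^Q$ give the same law of the data. When some $K_j\ge2$ they include points arbitrarily close to $\Theta$, so even a local error bound must allow for rotations. We therefore use the pseudometric
$$\bar D(\hat\Theta,\Theta)=\min_QD(\hat\Theta,\Theta^Q).$$

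### 3.3 Regularized spectral estimation

The inputs are the $K_j$, the bounds $\Lambda\ge2$ and $d\ge1$ of Conditions 2 and 3 below, and $\delta\in(0,1/2]$. Set
$$t=\log\frac{2P}{\delta},\qquad \lambda(n,u)=\frac{K+L+\sqrt u}{\sqrt n}+\frac un,\qquad \lambda=\lambda(N,t),\qquad \tau=\sqrt{\frac{\overline m\,t}{N}}+d\lambda^2 .$$
The tuning constants $A_1,A_2,A_3\ge1$ depend only on $\Lambda$. Split the sample into five parts of size $N_0=\lfloor N/5\rfloor$.

**Basis step.** For $a=1,2,3$, pool the curves of node $j$ in part $a$. Let $\hat B_{ja}$ hold the top $K_j$ eigenvectors of their second-moment matrix. With $\operatorname{sym}H=(H+H^\top)/2$, define
$$\hat G_j=\operatorname{sym}\big[\hat B_{j1}^\top\hat B_{j2}(\hat B_{j3}^\top\hat B_{j2})^{-1}\hat B_{j3}^\top\hat B_{j1}\big],\qquad \hat B_j=\hat B_{j1},\qquad W_j=\hat B_j\hat G_j^{-1/2}.\tag{3}$$
If (3) is undefined, the output is arbitrary.

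**Covariance step.** Let $z$ stack the scores $z_{jl}=W_j^\top Y_{jl}$. On a batch of $n$ new samples, compute
$$\hat r_{jl}^2=\frac{\sum_{\rm batch}\|(I-\hat B_j\hat B_j^\top)Y_{jl}\|_2^2}{n(T-K_j)},\qquad \hat\Gamma=\frac1n\sum_{\rm batch}zz^\top-\operatorname{diag}_{j,l}\big(\hat r_{jl}^2W_j^\top W_j\big).\tag{4}$$

**Regression step.** Put $\gamma=1/(2\Lambda)$, $\kappa=1-1/(4\Lambda^2)$ and $q=\sqrt\kappa$. Take disjoint batches from part 4 of sizes
$$n_s=\lfloor(1-q)q^{S-s}N_0\rfloor,\qquad s=1,\dots,S,$$
where $S$ is the largest integer for which $n_1\ge1$. Let $\hat\Gamma^{(s)}$ be (4) on batch $s$, and let $\lambda_s=A_1\lambda(n_s,t+S-s)$.

For an $m_i\times m_j$ block $H$, define the rearrangement $[\mathcal R(H)]_{(k,k'),(l,l')}=H_{(l,k),(l',k')}$. It preserves the Frobenius norm. The block is a Kronecker product as in (2) exactly when $\mathcal R(H)$ has rank at most one.

To regress node $j$ on a set $\mathcal S\not\ni j$, start from any fixed block column $U^{(0)}=(U_i^{(0)})_{i\in\mathcal S}$ with $\|U^{(0)}\|\le2\Lambda$, for example zero. For $s=1,\dots,S$:

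1. Form $U^{(s-1)}-\gamma\big(\hat\Gamma^{(s)}_{\mathcal S\mathcal S}U^{(s-1)}-\hat\Gamma^{(s)}_{\mathcal Sj}\big)$.
2. In each block, apply $\mathcal R$, soft-threshold the singular values at $\gamma\lambda_s$, and undo $\mathcal R$.
3. Clip the singular values of the whole block column at $2\Lambda$. Call the result $U^{(s)}$.

Pad $U^{(S)}$ with zero blocks outside $\mathcal S$. Let $V=I_j-U^{(S)}$, where $I_j$ is the $j$th block column of the identity. The score of $j$ is $v_j=\operatorname{tr}(V^\top\hat\Gamma V)/m_j$, with $\hat\Gamma$ computed on part 5.

> **Algorithm 1.** Compute (3) and set $\mathcal S=\emptyset$. Repeat until $\mathcal S$ contains all nodes:
>
> 1. Regress every $j\notin\mathcal S$ on $\mathcal S$ and compute $v_j$.
> 2. Select all $j$ with $v_j\le\min_{k\notin\mathcal S}v_k+A_2\tau/\underline m$.
> 3. For each selected $j$, let $\hat C_{ij}$ be the Kronecker product nearest to $U_i^{(S)}$. Add the selected nodes to $\mathcal S$.
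>
> Return $\hat C$, $\hat B$, and $\hat{\mathbf r}$ from part 5. Let $\hat\omega_0^2$ be the smallest first-round score, clipped to $[0,\Lambda]$. Let $\hat{\mathcal E}=\{(i,j):\|\hat C_{ij}\|_F>A_3\sqrt d\,\lambda\}$.

The output is acyclic by construction. Apart from matrix products, the algorithm uses $O(P^3\log N)$ singular value decompositions of matrices of polynomial size.

## 4 Theoretical Properties

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. Also $r_{jl}^2\le\Lambda$ and $d_j\le d$ for all $j,l$.

**Condition 3.** $T-K_j\ge T/\Lambda$ for all $j$.

Every model satisfying Conditions 1–3 of Lan et al. satisfies ours for some $\Lambda$, with $d=P$. Below, $\lesssim$ hides constants depending only on $\Lambda$. The constant $A=A(\Lambda)$ is chosen last and sufficiently large, and hidden constants do not depend on it. We assume
$$N\ge A,\qquad NL_j\ge A(T+t)\quad\text{for all }j.\tag{5}$$

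**Definition 1.** The depth $h(j)$ is the length of the longest directed path ending at $j$. Let $\mathcal S_h=\{j:h(j)<h\}$. The ordering gap and the minimum edge strength are
$$\eta=\min_{j:\,h(j)\ge1}\ \sum_{i:\,h(i)=h(j)-1}\|C_{ij}\|_F^2,\qquad \beta=\min_{(i,j)\in\mathcal E}\|C_{ij}\|_F,$$
with $\min\emptyset=\infty$.

Clearly $\eta\ge\beta^2$. The omega-min constant $\eta_1$ of Lan et al. bounds from below the excess population squared loss of every wrong order, and it satisfies $\eta_1\le\Lambda\eta$. Indeed, delete the edges in the minimizing sum. The remaining graph admits a wrong order, in which $j$ directly follows $\mathcal S_{h(j)-1}$, and the loss rises by at most $\Lambda\eta$. Thus their gap condition implies one on $\eta$.

Lemmas 1, 3 and 4 assume Conditions 1–3 and (5). The first shows that the distortion of the corrected scores obeys bounds free of $T$.

**Lemma 1 (Basis correction).** With probability at least $1-\delta/4$, there is a rotation $Q$, depending on the data only through parts 1–3, such that the following holds after $\Theta$ is replaced by $\Theta^Q$. For all $j$, the matrix $R_j=I_{L_j}\otimes W_j^\top B_j$ is symmetric positive definite, and

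1. $\|W_j\|\le2$, $\ \|R_j-I\|\lesssim1/A$ and $\|R_j-I\|_F\lesssim\lambda$;
2. $|\operatorname{tr}(R_j\Omega_jR_j)-m_j\omega_0^2|\lesssim\sqrt{m_jt/N}+\lambda^2$;
3. $\|\hat B_j-B_j\|_F^2\lesssim(K_jT+t)/(NL_j)$.

*Proof.* See Appendix A.1.

In the analysis of Algorithm 1 we condition on parts 1–3, assume this event, and use this representative. Put $R=\operatorname{diag}(R_j)$ and $\tilde C=R^{-1}CR$. The blocks of $\tilde C$ are Kronecker products, and they are nonzero exactly on $\mathcal E$.

**Lemma 2 (Rearranged noise).** Let $(u_k,v_k)_{k\le n}$ be independent copies of a centered jointly Gaussian pair in $\mathbb R^{m_i}\times\mathbb R^{m_j}$, with both marginal covariances at most $\sigma^2I$. For all $n\ge1$ and $p\ge1$, with probability at least $1-e^{-p}$,
$$\Big\|\mathcal R\Big(\frac1n\sum_ku_kv_k^\top-\mathbb Eu_1v_1^\top\Big)\Big\|\le c\,\sigma^2\lambda(n,p),$$
where $c$ is an absolute constant.

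*Proof.* See Appendix A.2.

A covering argument, as in Tsiligkaridis and Hero (2013), would add a term $(K^2+L^2)/n$. Its absence lets us use very small batches.

**Lemma 3 (Global contraction).** With probability at least $1-\delta/4$, for every $j$ the regression of $j$ on $\mathcal S_{h(j)}$ satisfies
$$\|U^{(s)}-\tilde C_j\|_F\le\kappa\|U^{(s-1)}-\tilde C_j\|_F+c(\Lambda)\sqrt{d_j}\,\lambda_s,\qquad s=1,\dots,S.$$
Consequently $\|U^{(S)}-\tilde C_j\|_F\lesssim\sqrt{d_j}\,\lambda$.

*Proof.* See Appendix A.3.

**Lemma 4 (Scores).** Let $\tau_j=\sqrt{m_jt/N}+(d_j+1)\lambda^2$. With probability at least $1-\delta/4$, for all $h$ and $j\notin\mathcal S_h$, the regression of $j$ on $\mathcal S_h$ satisfies
$$\frac{\|\Delta\|_F^2}{2\Lambda}-c(\Lambda)\tau_j\le m_j(v_j-\omega_0^2)\le2\Lambda\|\Delta\|_F^2+c(\Lambda)\tau_j,\qquad \Delta=U^{(S)}-\tilde C_j.$$

*Proof.* See Appendix A.4.

These lemmas give the main result.

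**Theorem 1 (Global error bound).** Assume Conditions 1–3, (5), and $\eta\ge A(\overline m/\underline m)\,\tau$. With probability at least $1-\delta$, all of the following hold.

1. Algorithm 1 selects exactly the nodes of depth $0,1,2,\dots$ in successive rounds. In particular, it finds a true causal order.
2. The estimate satisfies
$$\bar D^2(\hat\Theta,\Theta)\le A\left[(P+|\mathcal E|)\Big(\frac{K^2+L^2+t}{N}+\frac{t^2}{N^2}\Big)+\sum_{j=1}^P\frac{K_jT}{NL_j}\right].$$
3. If also $\beta^2\ge Ad\lambda^2$, then $\hat{\mathcal E}=\mathcal E$.

*Proof.* See Appendix A.5.

For the lower bounds, let $K_j=K$, $L_j=L$ and $T\ge2K$. Let $\mathcal M$ be the class of models with $\Omega_j=I$, $r_{jl}=1$, $\|C\|\le1/2$ and in-degree at most $d$. These are models of Lan et al., and they satisfy Conditions 1–3 with $\Lambda=4$. Below, $c>0$ and $P_0$ are absolute constants, and $P\ge P_0$.

**Theorem 2 (Estimation lower bound).** Suppose $2\le d\le\sqrt P$, $NL\ge T$ and $NKL\ge d(K^2+L^2+\log P)$. Put
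$$\rho_N=\frac{Pd(K^2+L^2+\log P)}{N}+\frac{PKT}{NL}.$$
For every estimator there is a model in $\mathcal M$ with $\eta\ge KL/16$ under which $\bar D^2(\hat\Theta,\Theta)\ge c\rho_N$ with probability at least $1/2$.

*Proof.* See Appendix A.6.

**Theorem 3 (Recovery lower bound).** Let $0<b\le1/2$, and suppose
$$N\le c\Big(\frac1{b^2}+\frac{\log P}{b^4KL}\Big).$$
Every estimator of $\mathcal E$ fails with probability at least $1/3$ on some model in $\mathcal M$ with in-degree one and $\beta=b\sqrt{KL}$.

*Proof.* See Appendix A.7.

**Corollary 1.**

1. *Fixed models.* Fix $\delta$ and any model satisfying Conditions 1–3. For large $N$, with probability at least $1-\delta$, we have $\hat{\mathcal E}=\mathcal E$ and $\bar D=O(N^{-1/2})$. If no valid $\Lambda$ is known, the same holds with rate $a_NN^{-1/2}$, for any prescribed $a_N\to\infty$.
2. *Minimax rate.* Let $2\le d\le\sqrt P$ and $\log P\le\max\{N,\sqrt N(K+L)\}$. Suppose $NL\ge A'(T+\log P)$ and $NKL\ge A'd(K^2+L^2+\log P)$, for a large absolute constant $A'$. Then $\rho_N$ is the minimax rate for $\bar D^2$, at constant confidence, on $\{\Theta\in\mathcal M:\eta\ge KL/16\}$. Algorithm 1 attains it.
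3. *Sample complexity.* Let $K\asymp L\asymp T$ and $\log P\le K$, with $d$ bounded and $0<b\le1/2$. The smallest $N$ that permits exact recovery with probability $3/4$ on $\{\Theta\in\mathcal M:\beta\ge b\sqrt{KL}\}$ is of order
$$\frac1{b^2}+\frac{\log P}{b^4KL}.$$
Algorithm 1 attains it.

*Proof.* (1) The hypotheses of Theorem 1 hold for large $N$. If $\Lambda$ is unknown, take $d=P$ and let $\Lambda_N\to\infty$ so slowly that eventually $A(\Lambda_N)\le\min(a_N,N^{1/4})$.

(2) Take $\delta=1/4$. The bound on $\log P$ gives $\lambda^2\lesssim(K^2+L^2+\log P)/N$. For large $A'$, both (5) and $A\tau\le KL/16$ hold. Apply Theorems 1 and 2.

(3) With $\delta=1/4$ we have $\lambda^2\lesssim KL/N$, and (5) holds once $N$ exceeds a constant. Apply Theorems 1 and 3, using $\eta\ge\beta^2$. ∎

## 5 Conclusion

MultiFun-DAG can be learned from an arbitrary start, in polynomial time, at the minimax rate. The sample size may be far below the latent dimension $KL$ of a single node.

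The results are theoretical, and the constants have not been tuned for practical use. We have not shown that the term $t^2/N^2$ is necessary outside the range of Corollary 1(2). The exact recovery threshold also remains open for growing $d$ and for very unequal $K$ and $L$.

# Appendix

## A Proofs of the theoretical properties

In A.1 and A.3–A.5, tail bounds are applied with $t$ replaced by $at$, for a large absolute constant $a$. This changes only hidden constants. Since $e^{-at}=(\delta/2P)^a$, it pays for a union bound over $O(P^2)$ events. The standard tools are collected in Appendix B.

### A.1 Proof of Lemma 1

Fix $j$ and drop its index, so that $K=K_j$ and $L=L_j$ in this proof.

**Perturbation of the pooled moments.** The pooled matrix of part $a$ is $B\bar\Sigma B^\top+\bar rI+E_a$. Here $\bar\Sigma=L^{-1}\sum_l\operatorname{Cov}(x_l)\succeq I/\Lambda$, $\bar r=L^{-1}\sum_lr_l^2$, and $\mathbb EE_a=0$. For fixed $H$ with $\|H\|_F=1$, Lemma 5 applied to $L^{-1}I_L\otimes H$ gives
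$$|\langle E_a,H\rangle|\lesssim\sqrt{u/(NL)}+u/(NL)$$
with probability at least $1-2e^{-u}$. Let $k=\min(\lceil t/T\rceil,T)$, so that $kT\le T+t$. Taking a net of the matrices of rank at most $k$ (Lemma 7(1)) and using (5), we obtain
$$\sum_{i\le k}\sigma_i(E_a)^2\lesssim\frac{T+t}{NL}\le\frac1A,\qquad a=1,2,3,\tag{6}$$
where $\sigma_i$ denotes the $i$th largest singular value. Condition on these three events. In particular $\|E_a\|\le1/(8\Lambda)$, so the top eigenspaces are unique.

Let $B_\perp$ complete $B$ to an orthonormal basis, and let $\hat\Lambda_a$ be the diagonal matrix of the top $K$ eigenvalues. The eigenvalue equation and Weyl's inequality give
$$B_\perp^\top\hat B_a(\hat\Lambda_a-\bar rI)=B_\perp^\top E_a\hat B_a,\qquad \hat\Lambda_a-\bar rI\succeq I/(2\Lambda).$$
Thus $\|B_\perp^\top\hat B_a\|\le1/4$, and $M_a=\hat B_a^\top B$ satisfies $M_aM_a^\top\succeq\frac34I$. The matrix $\Phi_a=B_\perp^\top\hat B_aM_a^{-\top}$ depends only on the eigenspace, and
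$$\hat B_a=(B+B_\perp\Phi_a)M_a^\top,\qquad \sigma_i(\Phi_a)\le4\Lambda\sigma_i(E_a)\le1/2.$$
By (6), we can write
$$\Phi_a=\Phi_a'+\Phi_a'',\qquad \|\Phi_a'\|^2\lesssim\frac T{NL},\qquad \|\Phi_a''\|_F^2\lesssim\frac t{NL}.\tag{7}$$
If $t\le T$, take $\Phi_a''=0$. Otherwise let $\Phi_a''$ consist of the top $k$ singular components.

**Products of independent errors.** Rotate the curves of one part by a map that fixes $B$ and acts as an orthogonal matrix $O$ on its complement. This preserves their law and the event (6), and it sends $\Phi_a$ to $O\Phi_a$. Hence, for $a\ne b$, the matrix $J_{ab}=\Phi_a^\top\Phi_b$ has the law of $\Phi_a^\top O\Phi_b$, with $O$ independent and Haar distributed.

For fixed $H$,
$$|\langle\Phi_a^\top O\Phi_b,H\rangle|\le|\langle O,\Phi_aH\Phi_b'^\top\rangle|+\|\Phi_b''\|_F\|H\|_F.$$
Lemma 6, Condition 3 and (7) then give, with probability at least $1-2e^{-u}$,
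$$|\langle J_{ab},H\rangle|\lesssim\|H\|_F\sqrt{(t+u)/(NL)}.\tag{8}$$
A net of the unit sphere in $\mathbb R^{K\times K}$ yields
$$\|J_{ab}\|_F^2\lesssim\epsilon^2:=\frac{K^2+t}{NL}.$$
Also $\|J_{ab}\|\lesssim1/A$ by (6).

**The correction.** We have $\hat B_a^\top\hat B_b=M_a(I+J_{ab})M_b^\top$. The factors $M_2$ and $M_3$ therefore cancel in (3), leaving
$$\hat G=M_1(I+F)M_1^\top,\qquad I+F=\operatorname{sym}\big[(I+J_{12})(I+J_{32})^{-1}(I+J_{31})\big].$$
Here $\|F\|\lesssim1/A$ and $\|F\|_F\lesssim\epsilon$. So $\hat G\succeq I/4$ and $\|W\|\le2$. The matrix $M=W^\top B=\hat G^{-1/2}M_1$ satisfies
$$M^\top M=(I+F)^{-1}=I-\operatorname{sym}(J_{12}-J_{32}+J_{31})+F',\qquad \|F'\|_*\lesssim\epsilon^2.\tag{9}$$
The last bound holds because $F'$ is a finite sum of products, each having two factors of Frobenius norm $O(\epsilon)$ and other factors of bounded operator norm.

Choose $Q$ by the polar decomposition, so that $MQ=(MM^\top)^{1/2}$. This matrix has the eigenvalues of $(I+F)^{-1/2}$. Since $L\epsilon^2\le\lambda^2$, part 1 follows.

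The trace in part 2 equals $L\langle\bar\Omega,M^\top M\rangle$, where $\bar\Omega$ is the average diagonal $K\times K$ block of the unrotated $\Omega_j$. This matrix is nonrandom, and $\|\bar\Omega\|\le\Lambda$ because $\Omega_j\preceq\operatorname{Cov}(x_j)$. By (8) with $H=\bar\Omega$ and by (9), the trace differs from $\operatorname{tr}\Omega_j$ by $O(\sqrt{KLt/N}+L\epsilon^2)$. This proves part 2.

Finally, (7) gives
$$\|W-BQ\|_F^2=\|MQ-I\|_F^2+\|B_\perp^\top W\|_F^2\lesssim\epsilon^2+\|\Phi_1\|_F^2\lesssim\frac{KT+t}{NL}.$$
The matrix $\hat B$ is the polar factor of $W$, hence a nearest matrix to $W$ with orthonormal columns. So $\|\hat B-BQ\|_F\le2\|W-BQ\|_F$, which proves part 3. ∎

### A.2 Proof of Lemma 2

Take $\sigma=1$. Let $(u_k',v_k')$ be independent copies, and put $u^\pm=(u\pm u')/\sqrt2$ and $v^\pm=(v\pm v')/\sqrt2$. Then
$$uv^\top-u'v'^\top=u^+(v^-)^\top+u^-(v^+)^\top,$$
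and the two factors in each product on the right are independent. By Jensen's inequality, the $L^p$ norm of the centered sum is at most twice that of a sum with independent $u_k$ and $v_k$.

Pad both vectors with zeros to shape $K\times L$, and add independent Gaussian vectors to raise their covariances to $I$. By Jensen's inequality again, this cannot decrease the $L^p$ norm. It remains to bound
$$Z=\sum_{k=1}^nG_k\otimes G_k',$$
where the $G_k,G_k'$ are independent standard Gaussian $K\times L$ matrices.

**Mean.** For an integer $w\ge1$,
$$\mathbb E\operatorname{tr}(ZZ^\top)^w=\sum_{k_1,\dots,k_{2w}}\big(\mathbb E\operatorname{tr}G_{k_1}G_{k_2}^\top\cdots G_{k_{2w-1}}G_{k_{2w}}^\top\big)^2.$$
By Wick's formula, the inner expectation is a sum of weights $\mu_\pi\ge0$ over those pairings $\pi$ of $\{1,\dots,2w\}$ that join only equal indices. The weights do not depend on the indices, and their total is $\mu=\mathbb E\operatorname{tr}(G_1G_1^\top)^w$. So each inner expectation lies in $[0,\mu]$, and they sum to $n^w\mu$. Hence
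$$\mathbb E\|Z\|^{2w}\le n^w\mu^2,\qquad \mu\le K\,\mathbb E\|G_1\|^{2w}\le K\,[c(K+L+w)]^w.$$
Taking $w=K$ gives $\mathbb E\|Z\|\lesssim\sqrt n\,(K+L)$.

**Fluctuation.** Let $\zeta(G')=\sup_{\|y\|_2=\|y'\|_2=1}\big(\sum_k(y^\top G_k'y')^2\big)^{1/2}$. This is the maximum of a Gaussian trilinear form over three unit spheres, so nets give $\|\zeta\|_{L^p}\lesssim\sqrt{n+K+L+p}$. Now
$$\|Z\|=\sup_{\|H\|_F=\|J\|_F=1}\sum_k\langle G_k,HG_k'J^\top\rangle,\qquad \sum_k\|HG_k'J^\top\|_F^2\le\zeta(G')^2,$$
where the inequality follows by summing over the rows of $H$ and $J$. Thus $\|Z\|$ is $\zeta(G')$-Lipschitz in $G$. By symmetry, $\mathbb E_G\|Z\|$ is $(\mathbb E\zeta)$-Lipschitz in $G'$. Two applications of Gaussian concentration give
$$\big\|\,\|Z\|-\mathbb E\|Z\|\,\big\|_{L^p}\lesssim\sqrt{p(n+K+L+p)}\lesssim\sqrt{np}+K+L+p.$$
The $L^p$ norm of $\|Z\|/n$ is therefore $O(\lambda(n,p))$, with an absolute constant. Markov's inequality completes the proof. ∎

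### A.3 Proof of Lemma 3

**The target.** We have $\Sigma^{-1}=(I-C)\Omega^{-1}(I-C)^\top$, where $\Omega=\operatorname{diag}(\Omega_j)\preceq\Lambda I$. So $\|I-C\|\le\Lambda$, and hence $\|C_j\|\le\Lambda$. Also
$$\tilde C_{ij}-C_{ij}=R_i^{-1}\big[C_{ij}(R_j-I)-(R_i-I)C_{ij}\big].$$
For large $A$, Lemma 1 gives
$$\|\tilde C_j\|\le2\Lambda,\qquad \|\tilde C_{ij}\|_F\ge\tfrac12\|C_{ij}\|_F,\qquad \|\tilde C_j-C_j\|_F\lesssim\sqrt{d_j}\,\lambda.\tag{10}$$
The vector $\tilde x=Rx$ has covariance $\tilde\Sigma=R\Sigma R$ and satisfies $\tilde x_j=\tilde C_j^\top\tilde x+R_j\xi_j$.

**Bias.** By Lemma 1(3) and Condition 3, $\mathbb E\hat r_{il}^2=r_{il}^2+b_{il}$, where
$$0\le b_{il}\le\frac{\Lambda\|(I-\hat B_i\hat B_i^\top)B_i\|_F^2}{T-K_i}\lesssim\frac{K_i+t/T}{NL_i}.\tag{11}$$
Therefore $\Gamma:=\mathbb E\hat\Gamma=\tilde\Sigma-\Psi$, with $\Psi=\operatorname{diag}_{i,l}(b_{il}W_i^\top W_i)\succeq0$. Write $\Psi_i$ for the block of node $i$. For large $A$,
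$$\|\Psi\|\lesssim1/A,\qquad \operatorname{tr}\Psi_i\lesssim\lambda^2,\qquad \frac{I}{2\Lambda}\preceq\tilde\Sigma-2\Psi\preceq\Gamma\preceq\tilde\Sigma\preceq2\Lambda I.\tag{12}$$
In particular, $\|I-\gamma\Gamma_{\mathcal S\mathcal S}\|\le\kappa$ and $\|\Psi\tilde C_j\|_F\lesssim\sqrt{d_j}\,\lambda$.

The set $\mathcal S=\mathcal S_{h(j)}$ contains all parents of $j$ and no descendant. Hence $\Gamma_{\mathcal Sj}=\tilde\Sigma_{\mathcal S\mathcal S}\tilde C_j$, where zero blocks outside $\mathcal S$ are omitted. The matrix $X$ formed in the first operation of iteration $s$ thus satisfies
$$X-\tilde C_j=(I-\gamma\Gamma_{\mathcal S\mathcal S})(U^{(s-1)}-\tilde C_j)+\gamma\Psi_{\mathcal S\mathcal S}\tilde C_j+\gamma Z,\tag{13}$$
where $Z_i=[(\hat\Gamma^{(s)}-\Gamma)V]_i$ and $V=I_j-U^{(s-1)}$.

**Noise.** The set $\mathcal S$ is nonrandom, so $V$ is independent of batch $s$. Also $\|V\|\le1+2\Lambda$. Condition on $V$. Lemma 2, applied to $(z_i,V^\top z)$, controls the part of $Z_i$ that comes from $zz^\top$.

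For the other part, let $\hat{\mathbf r}_i=(\hat r_{il}^2)_l$. Apply Lemma 5 to $\operatorname{diag}(y)\otimes(I-\hat B_i\hat B_i^\top)/(T-K_i)$, with $y$ in a net of the unit sphere of $\mathbb R^{L_i}$. On a batch of size $n$, with probability at least $1-2e^{-u}$,
$$\sqrt{K_i}\,\|\hat{\mathbf r}_i-\mathbb E\hat{\mathbf r}_i\|_2\lesssim\sqrt{K_i}\Big(\sqrt{\frac{L+u}{nT}}+\frac{L+u}{nT}\Big)\lesssim\lambda(n,u).\tag{14}$$
Up to a constant, this bounds the Frobenius norm of the other part.

Take $u=p=at+S-s$. The failure probabilities form a geometric series in $s$. For large $A_1$, we obtain $\|\mathcal R(Z_i)\|\le\lambda_s$ for all $i,j,s$, with probability at least $1-\delta/4$.

**One iteration.** Put $\|U\|_\otimes=\sum_i\|\mathcal R(U_i)\|_*$. The thresholded matrix $U^+$ minimizes $\frac12\|U-X\|_F^2+\gamma\lambda_s\|U\|_\otimes$. With $\Delta=U^+-\tilde C_j$, its optimality condition gives
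$$\|\Delta\|_F^2\le\langle X-\tilde C_j,\Delta\rangle+\gamma\lambda_s\big(\|\tilde C_j\|_\otimes-\|U^+\|_\otimes\big).$$
Insert (13) and use $\langle Z,\Delta\rangle\le\lambda_s\|\Delta\|_\otimes$:
$$\|\Delta\|_F^2\le\big(\kappa\|U^{(s-1)}-\tilde C_j\|_F+c\sqrt{d_j}\,\lambda\big)\|\Delta\|_F+\gamma\lambda_s\big(\|\Delta\|_\otimes+\|\tilde C_j\|_\otimes-\|\tilde C_j+\Delta\|_\otimes\big).$$

A non-parent contributes zero to the last bracket. For a parent $i$, the matrix $H=\mathcal R(\tilde C_{ij})$ has rank one. Write $\mathcal R(\Delta_i)=J'+J''$, where $J''$ is the projection onto matrices whose row and column spaces are orthogonal to those of $H$. Then $\|H+J''\|_*=\|H\|_*+\|J''\|_*$, and $J'$ has rank at most two. So the parent contributes at most $2\|J'\|_*\le\sqrt8\,\|\Delta_i\|_F$.

The bracket is therefore at most $\sqrt{8d_j}\,\|\Delta\|_F$. Divide by $\|\Delta\|_F$ and use $\lambda\le\lambda_s$. Clipping is the projection onto a convex set that contains $\tilde C_j$, by (10), so it cannot increase the error. This proves the recursion.

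**Summation.** We have $n_s\gtrsim q^{S-s}N$ and $t\ge1$, so $\lambda_s\lesssim(1+S-s)q^{-(S-s)}\lambda$. Since $\kappa=q^2$,
$$\sum_s\kappa^{S-s}\lambda_s\lesssim\lambda\sum_{k\ge0}(1+k)q^k\lesssim\lambda.$$
Maximality of $S$ gives $\kappa^S\le q^S\lesssim1/N$. The initial error is at most $4\Lambda\sqrt{KL}$, so it contributes $O(\lambda)$. This proves the last claim when $d_j\ge1$. If $d_j=0$, then $\mathcal S$ is empty and the error is zero. ∎

### A.4 Proof of Lemma 4

Condition on parts 1–4. Let $V_{il}$ be the $K_i$ rows of $V$ that belong to curve $(i,l)$, and put $w_{il}=\|W_iV_{il}\|_F^2$. Then $w_{il}\lesssim K_i$, $\sum_{i,l}w_{il}\lesssim m_j$, and
$$m_jv_j=\frac1{N_0}\sum_{\text{part }5}\|V^\top z\|_2^2-\sum_{i,l}w_{il}\hat r_{il}^2.$$
This is an average of quadratic forms in the curves. By Condition 3, the matrix of the form has operator norm $O(1)$. Its squared Frobenius norm is at most a constant times
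$$m_j+\sum_{i,l}\frac{w_{il}^2}{T-K_i}\lesssim m_j.$$
Lemma 5 gives $|m_jv_j-\operatorname{tr}(V^\top\Gamma V)|\lesssim\sqrt{m_jt/N}+t/N$ for all pairs $(h,j)$, with probability at least $1-\delta/4$.

Write $V=V^*-\Delta$, where $V^*=I_j-\tilde C_j$. The blocks of $\Delta$ lie in $\mathcal S_h\cup\mathcal A_j$, which contains neither $j$ nor a descendant of $j$. So $V^{*\top}\tilde x=R_j\xi_j$ is independent of $\Delta^\top\tilde x$, and
$$\operatorname{tr}(V^\top\tilde\Sigma V)=\operatorname{tr}(R_j\Omega_jR_j)+\operatorname{tr}(\Delta^\top\tilde\Sigma\Delta).$$
The matrix $V^*$ has $d_j+1$ nonzero blocks, each of bounded operator norm. By (12),
$$0\le\operatorname{tr}(V^\top\Psi V)\le c(d_j+1)\lambda^2+2\operatorname{tr}(\Delta^\top\Psi\Delta).$$
Subtract, and apply Lemma 1(2) and the eigenvalue bounds in (12). ∎

### A.5 Proof of Theorem 1

Work on the events of Lemmas 1, 3 and 4, together with (14) on part 5 for all nodes. Their intersection has probability at least $1-\delta$. These events refer only to the nonrandom sets $\mathcal S_h$. We show by induction that the algorithm visits exactly those sets.

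Suppose the current set is $\mathcal S_h$. If $h(j)=h$, Lemmas 3 and 4 give
$$|v_j-\omega_0^2|\lesssim\tau_j/m_j.\tag{15}$$
If $h(j)>h$, the parents of $j$ at depth $h(j)-1$ lie outside $\mathcal S_h$. Then $\|\Delta\|_F^2\ge\eta/4$ by (10). Hence, for some $c_1=c_1(\Lambda)\ge1$,
$$|v_j-\omega_0^2|\le\frac{c_1\tau}{\underline m}\quad\text{if }h(j)=h,\qquad v_j-\omega_0^2\ge\frac{\eta}{8\Lambda\overline m}-\frac{c_1\tau}{\underline m}\quad\text{if }h(j)>h.$$
Take $A_2=2c_1$ and $A>32\Lambda c_1$. The selected nodes are then exactly those of depth $h$, which proves part 1.

Each $\tilde C_{ij}$ is a Kronecker product, so $\|\hat C_{ij}-\tilde C_{ij}\|_F\le2\|U_i^{(S)}-\tilde C_{ij}\|_F$. Lemma 3 and (10) give
$$\|\hat C_j-C_j\|_F\le A_3\sqrt{d_j}\,\lambda\tag{16}$$
for a suitable $A_3$. Part 3 follows once $A>4A_3^2$.

For part 2 we bound the four terms of $D^2$.

- By (16), $\|\hat C-C\|_F^2\lesssim|\mathcal E|\lambda^2$.
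- By Lemma 1(3), $\|\hat B-B\|_F^2\lesssim P\lambda^2+\sum_jK_jT/(NL_j)$.
- By (11), $\sum_lb_{jl}^2\le\sum_lb_{jl}\lesssim\lambda^2$. With (14), this gives $\|\hat{\mathbf r}-\mathbf r\|_2^2\lesssim P\lambda^2$.
- The smallest first-round score belongs to a root. By (15) and clipping, $|\hat\omega_0^2-\omega_0^2|\lesssim\min(1,\lambda+\lambda^2)\lesssim\lambda$.

Finally, $\lambda^2\lesssim(K^2+L^2+t)/N+t^2/N^2$. ∎

### A.6 Proof of Theorem 2

We apply Lemma 8 to three priors. The largest of the three bounds is at least a third of their sum. Put $f=d-1$ and $c_0=1/576$.

In the first two priors the bases are fixed, and every edge goes from a root to a child. Each child has a private root parent with weight $I/4$, which ensures $\eta\ge KL/16$. The other edges form a matrix $C^\circ$ with $\|C^\circ\|\le1/4$, so $\|C\|\le1/2$. Unused nodes are isolated. The reference model has $C^\circ=0$. The Kullback–Leibler divergence from it is $\frac12\|C^\circ\|_F^2$ per sample for the latent vectors, and no larger for the curves.

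**Kronecker factors.** Form $g=\lfloor P/(5f)\rfloor$ components. Each has $f$ roots joined to all of $2f$ children, together with the private parents. Let $p=\max(K,L)$ and $p'=\min(K,L)$. On each edge of $C^\circ$, one factor is $I_{p'}$ and the other is a free $p\times p$ matrix. There are $n_*=2f^2gp^2$ free entries.

Draw these entries independently from $\mathcal N(0,\sigma^2)$, with $\sigma^2=c_0/(Np')$. Condition the $fp\times2fp$ matrix of each component to have norm at most $6\sigma\sqrt{fp}$. By Markov's inequality, each such event has probability at least $1/2$. Since $Np'\ge dp$, we have $\|C^\circ\|\le6\sqrt{c_0}=1/4$. With $\varrho^2=c_0n_*/N$, we also have $\|C^\circ\|_F^2\le18\varrho^2$. The total divergence is at most $9c_0n_*\le n_*/4$.

Consider a $\bar D$-ball of radius $\epsilon\varrho$, with $\epsilon\le1$, that meets the support of the prior. The blocks of its center on the free edges have total Frobenius norm at most $6\varrho$. Replacing each of the $3fg$ relevant rotations by a point of an $\epsilon$-net moves these blocks by at most $12\epsilon\varrho$. By Lemma 7(2), the matrices $C^\circ$ in the ball are thus covered by at most
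$$(c/\epsilon)^{3fgK^2/2}\le(c/\epsilon)^{3n_*/4}$$
Frobenius balls of radius $13\epsilon\varrho$.

In the free entries, each of these balls has radius at most $13\epsilon\sigma\sqrt{n_*}$. By Lemma 7(3), the prior mass of the $\bar D$-ball is at most
$$2^g(c/\epsilon)^{3n_*/4}(26\epsilon)^{n_*}\le e^{-n_*}$$
for a small absolute $\epsilon$. Lemma 8 gives a lower bound of order $n_*/N\asymp Pd(K^2+L^2)/N$.

**Edge locations.** Put $w=\lfloor P/(3f)\rfloor$, so that $w\ge\sqrt P/4$. Take $f$ groups of $w$ roots and $f$ groups of $w$ children. Join every root group to every child group by an independent uniform perfect matching. The resulting bipartite graph is $f$-regular and has $n_*=f^2w$ edges.

Give the edges weights $\pm\sigma I$, where $\sigma^2=c_0\log P/(NKL)$ and the signs come from Lemma 7(4). Then $\|C^\circ\|\le2\sigma\sqrt f\le1/4$. The total divergence is at most $\frac12c_0n_*\log P$.

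Rotations preserve the norm of each block. So two prior points in a ball of squared radius $\sigma^2KLn_*/4$ differ in at most $n_*$ edges, and share at least $n_*/2$. Any $k$ specified edges are all present with probability at most $(e/w)^k$, because $w!/(w-i)!\ge(w/e)^i$ for $0\le i\le w$. For $P\ge P_0$, the ball therefore has mass at most
$$2^{n_*}(e/w)^{n_*/2}\le\exp\big(-\tfrac18n_*\log P\big).$$
Lemma 8 gives a lower bound of order $Pd\log P/N$.

**Bases.** Take $C=0$ and
$$B_j=\begin{pmatrix}I\\H_j\end{pmatrix}(I+H_j^\top H_j)^{-1/2},\qquad H_j\in\mathbb R^{(T-K)\times K}.$$
Draw the $n_*=PK(T-K)$ entries independently from $\mathcal N(0,\sigma^2)$, with $\sigma^2=c_0/(NL)$. Condition on $\|H_j\|\le4\sigma\sqrt T$, which has probability at least $1/2$ for each $j$ and implies $\|H_j\|\le1$.

Against the reference $H_j=0$, one curve has divergence $\frac14\operatorname{tr}[I-(I+H_j^\top H_j)^{-1}]\le\frac14\|H_j\|_F^2$. The total divergence is at most $4c_0PKT\le n_*/4$.

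For two such bases and any orthogonal $Q$,
$$(-H_j,\ I)\,(B_j'-B_jQ)=(H_j'-H_j)(I+H_j'^\top H_j')^{-1/2}.$$
Hence $\|H_j'-H_j\|_F\le2\|B_j'-B_jQ\|_F$. A $\bar D$-ball of radius $\epsilon\sigma\sqrt{n_*}$ therefore has mass at most $2^P(8\epsilon)^{n_*}$, which is at most $e^{-n_*}$ for small $\epsilon$. Lemma 8 gives a lower bound of order $PKT/(NL)$. ∎

### A.7 Proof of Theorem 3

Fix the bases and reveal the latent vectors, which can only help the estimator. One of the following two cases holds.

**Case $NKLb^4\le2c\log P$.** This is the block analogue of the scalar $b^{-4}\log P$ bound of Daskalakis et al. (2025). The reference model has $g=\lfloor P/2\rfloor$ disjoint edges of weight $bI$, and model $k$ reverses edge $k$. Each of the $KL$ reversed coordinate pairs contributes divergence
$$\tfrac12\big[(1+b^2)+(1-b^2)^2+b^2-2\big]=b^4/2.$$
The total divergence is at most $c\log P$. For small $c$ and $P\ge P_0$, Fano's inequality over the $g$ models gives error probability at least $1/2$.

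**Case $Nb^2\le2c$.** Embed the unitary group of dimension $\lfloor K/2\rfloor$ in the orthogonal group of dimension $K$, fixing the last coordinate when $K$ is odd. Let $O_K$ be Haar distributed on this subgroup, and define an independent $O_L$ in the same way.

For $i=1,2$, let $\mathbb P_i$ be the mixture law of the sample when the only edge is $i\to3$, with weight $b\,O_L\otimes O_K$. Under the reference law $\mathbb Q$, all nodes are independent, node 3 has covariance $(1+b^2)I$, and the others have covariance $I$.

Put $\theta=b^2/(1+b^2)\le1/5$. For weights $bO$ and $bO'$ with $O,O'$ orthogonal, a Gaussian integral shows that the one-sample likelihood ratios have inner product $\det(I-\theta O^\top O')^{-1}$ under $\mathbb Q$. By Haar invariance,
$$1+\chi^2(\mathbb P_i\,\|\,\mathbb Q)=\mathbb Ee^X,\qquad X=N\sum_{k\ge1}\frac{\theta^k}{k}\operatorname{tr}(O_K^k)\operatorname{tr}(O_L^k).$$

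On the unitary group of dimension $p$, the function $U\mapsto2\operatorname{Re}\operatorname{tr}U^k$ is $2k\sqrt p$-Lipschitz. It has mean zero, by invariance under scalar phases. By Lemma 7(5), both traces in $X$ have sub-Gaussian norm $O(k)$, so their product has subexponential norm $O(k^2)$. Thus
$$\|X\|_{\psi_1}\lesssim N\sum_kk\theta^k\lesssim Nb^2.$$
If $\|X\|_{\psi_1}\le\epsilon\le1$, Jensen's inequality gives $\mathbb Ee^X\le2^\epsilon$. For small $c$ we get $\chi^2\le1/9$, so each $\mathbb P_i$ is within total variation distance $1/6$ of $\mathbb Q$. The two mixtures are then within $1/3$ of each other, and every test between them errs with probability at least $1/3$ under one of them. Their edge sets differ, which proves the claim. ∎

## B Minor lemmas

**Lemma 5 (Hanson–Wright; Rudelson and Vershynin, 2013).** Let $y_1,\dots,y_n$ be independent copies of a centered Gaussian vector with covariance at most $\sigma^2I$. For fixed $H$ and $u>0$, with probability at least $1-2e^{-u}$,
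$$\Big|\frac1n\sum_ky_k^\top Hy_k-\mathbb Ey_1^\top Hy_1\Big|\le c\sigma^2\Big(\|H\|_F\sqrt{\frac un}+\|H\|\frac un\Big).$$

We apply this to the vector of curves, whose covariance is at most $2\Lambda I$.

**Lemma 6.** If $O$ is a Haar orthogonal $p\times p$ matrix, then $\mathbb Ee^{\langle O,H\rangle}\le\exp\{3\|H\|_F^2/(2p)\}$ for every $H$.

*Proof.* A standard Gaussian matrix factors as $G=O(G^\top G)^{1/2}$, with independent factors. Hence $\mathbb E[G\mid O]=\alpha O$, where $\alpha=\mathbb E\|G\|_*/p$. We have $\mathbb E\|G\|_F^2=p^2$ and $\mathbb E\operatorname{tr}(G^\top G)^2\le3p^3$. Hölder's inequality gives $p^2\le(\mathbb E\|G\|_*)^{2/3}(3p^3)^{1/3}$, so $\alpha^2\ge p/3$. By Jensen's inequality, $\mathbb Ee^{\langle O,H\rangle}\le\mathbb Ee^{\langle G,H\rangle/\alpha}=\exp\{\|H\|_F^2/(2\alpha^2)\}$. ∎

**Lemma 7 (Known facts).**

1. The $T\times T$ matrices of rank at most $k$ and unit Frobenius norm have a $1/4$-net of size $e^{ckT}$ (Candès and Plan, 2011). The supremum of a linear form over this set is at most twice its maximum over the net. The same holds for the unit sphere of $\mathbb R^p$, with net size $9^p$.
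2. For $\epsilon\le1$, the orthogonal group of dimension $K$ has an $\epsilon$-net in operator norm of size at most $(c/\epsilon)^{K^2/2}$.
3. A ball of radius $\epsilon\sigma\sqrt n$ has $\mathcal N(0,\sigma^2I_n)$-measure at most $(2\epsilon)^n$.
4. Every $f$-regular bipartite graph has an edge signing whose adjacency matrix has norm at most $2\sqrt f$ (Marcus et al., 2015).
5. If $U$ is a Haar unitary $p\times p$ matrix and $F$ is $\ell$-Lipschitz in Frobenius norm, then $\mathbb P(|F(U)-\mathbb EF(U)|\ge u)\le2e^{-pu^2/(12\ell^2)}$ (Meckes and Meckes, 2013).

For (2), cover the skew-symmetric matrices of norm at most $\pi$ by a volume argument. The exponential map is 1-Lipschitz from this set onto the rotations, and a fixed reflection gives the other component. For (3), multiply the maximal density by the volume of the ball.

**Lemma 8 (Fano's inequality; see Duchi and Wainwright, 2013).** Let $\mathbb P_\Theta$ be the law of the whole sample. Suppose a prior gives every $\bar D$-ball of squared radius $\rho$ mass at most $e^{-\ell}$, where $\ell\ge4\log2$. Suppose also that $\mathbb E_\Theta\operatorname{KL}(\mathbb P_\Theta\|\mathbb Q)\le\ell/4$ for some law $\mathbb Q$. Then every estimator has $\bar D^2(\hat\Theta,\Theta)>\rho$ with probability at least $1/2$ under the prior.

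*Proof.* Let $p$ be the probability that $\bar D^2\le\rho$. If the data were independent of $\Theta$, this event would have probability at most $e^{-\ell}$. The data-processing inequality gives $p\ell-\log2\le\ell/4$, so $p\le1/2$. ∎
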